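# An iterated-logarithm threshold for recursive estimation of a mixing distribution from dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion is a stochastic approximation algorithm that estimates a mixing distribution in one pass through the data. Guha and Roy proved it consistent when the information that an observation shares with the past, at lag $n$, decays geometrically. We ask how slowly this information may decay, and find the critical exponent for the standard weights $1/(n+1)$. For stationary observations and a general continuous kernel, mutual information of order $(\log\log n)^{-\gamma}$ with $\gamma>1/2$ implies strong consistency. No $\gamma<1/2$ suffices. We construct a bounded, continuous, identifiable kernel on a compact set, and a stationary ergodic process with a correctly specified marginal, for which the estimate converges to a wrong distribution along a deterministic subsequence.

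## 1. Introduction

Stochastic approximation, which goes back to Robbins and Monro [15], solves an equation by making a small correction after each noisy observation. With steps of order $1/n$ the corrections resemble the updates of a sample mean. One might therefore expect such an algorithm to work whenever sample means converge, that is, for all stationary ergodic data. We examine this expectation for the predictive recursion (PR) algorithm of Newton and Zhang [13].

Let $p(x|\theta)$, $\theta\in\Theta$, be a family of densities. For a distribution $G$ on $\Theta$ write $m_G(x)=\int p(x|\theta)\,G(d\theta)$. From an initial guess $F_0$ and observations $X_1,X_2,\dots$, PR computes

$$F_n(d\theta)=(1-w_n)F_{n-1}(d\theta)+w_n\frac{p(X_n|\theta)}{m_{n-1}(X_n)}F_{n-1}(d\theta),\qquad m_n=m_{F_n}.\tag{1.1}$$

Throughout, $w_n=1/(n+1)$. These are the weights suggested by the Dirichlet process, and the ones used in the examples of [9].

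For independent data, consistency was proved by Ghosh and Tokdar [8] and by Tokdar, Martin and Ghosh [17]. Martin and Tokdar [12] allowed misspecification, and Dixit and Martin [4] weakened the assumptions on the kernel. Flores [6] interprets the recursion as a gradient flow. Guha and Roy [9] treated dependent data. They measure dependence by the $\chi^2$ version of the mutual information between an observation and the past, and require it to decay geometrically in the lag.

General optimization theory does not settle how much decay is needed. The bounds for mirror descent with dependent data in [2, 5, 7] concern averaged iterates. The differential equation method [1] places limit points in the chain recurrent set of the mean flow, and for (1.1) that set contains every point mass.

We show that ergodicity is not enough for PR, and that the critical decay of the mutual information is $(\log\log n)^{-1/2+o(1)}$.

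Section 2 fixes notation and recalls the argument under geometric decay. Section 3 states both theorems, proves consistency and gives examples. Section 4 constructs the counterexample, and Section 5 discusses the scope of the results. Four lemmas are proved in the Appendix.

## 2. Preliminaries and revisiting the geometric case

Write $Qf=\int f\,dQ$. Let $K$ be the Kullback–Leibler (KL) divergence, $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and $\|Q-Q'\|=\int|dQ-dQ'|$. Then $H^2\le K$ and $H^2\le\|\cdot\|\le 2H$. The symbol $\preceq$ denotes inequality up to a constant factor.

Let $(X_i)_{i\in\mathbb Z}$ be stationary, with values in a standard Borel space and marginal law $P$. If $P^{(n)}$ is the conditional law of $X_n$ given $(X_i)_{i\le0}$, put

$$I(n)=\mathrm E\,K(P^{(n)},P),\qquad \chi^2(n)=\mathrm E\int\Big(\frac{dP^{(n)}}{dP}-1\Big)^2dP.$$

Thus $I(n)$ is the mutual information between $X_n$ and the past, and $I(n)\le\chi^2(n)$. For stationary sequences the hypothesis of [9] is $\chi^2(n)\preceq\rho^{2n}$ with $\rho<1$.

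The proofs in [9, 17] start from the identity

$$K(G,F_n)=K(G,F_a)-\sum_{i=a+1}^n\int\log\Big\{1+w_i\Big(\frac{p(X_i|\theta)}{m_{i-1}(X_i)}-1\Big)\Big\}G(d\theta).\tag{2.1}$$

In [9] the $i$th term is conditioned on the past at a growing lag $k_i\le i$. This leaves a bias of order at most $w_i\chi(k_i)$, and these bounds are summed. At iterated-logarithm rates the sum diverges for every choice of lags, so another argument is needed.

Our contributions are the following.

1. We prove consistency when $I(n)=O((\log\log n)^{-\gamma})$ with $\gamma>1/2$. The model may be misspecified, and only logarithmic moments of the likelihood ratios are needed.
2. We show that the exponent $1/2$ cannot be lowered, even for bounded kernels and even if $I$ is replaced by the larger coefficient $\chi^2$.

Besides lagged conditioning, the first proof borrows two ideas. One is the comparison of successive suffix averages, from Shamir and Zhang [16]. The other is the counting of jumps of ergodic averages through dyadic martingales [3, 11, 14], which we carry out in Hellinger distance. The counterexample is related in spirit to Whitney's function that is not constant on a connected critical set [18], and to the high-dimensional last-iterate lower bounds of Harvey et al. [10].

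## 3. Main results

We use two conditions.

- **A1.** $\Theta$ is a compact metric space and is the support of $F_0$. The kernel is positive, jointly measurable and continuous in $\theta$.
- **A2.** With $A(x)=\max_\theta p(x|\theta)/\min_\theta p(x|\theta)$, all moments of $\log A(X_0)$ are finite.

Let $\ell(G)=P\log(m_G/m_0)$. By dominated convergence $\ell$ is weakly continuous, so it has a maximum $\ell^*$. The difference $\ell^*-\ell(G)$ is the excess KL divergence of $m_G$ over the best mixture. If $P$ has density $m=m_F$, it equals $K(m,m_G)$.

**Theorem 3.1.** *Assume A1 and A2, and suppose that*

$$I(n)=O\big((\log\log n)^{-\gamma}\big)\quad\text{for some }\gamma>1/2.\tag{3.1}$$

*Then $\ell(F_n)\to\ell^*$ almost surely. In particular, if $P$ has density $m=m_F$, then $K(m,m_n)\to0$ almost surely. If $F$ is also identifiable, then $F_n\to F$ weakly, almost surely.*

**Theorem 3.2.** *There exist a compact $\Theta\subset\mathbb R^2$, a kernel and an initial guess satisfying A1, two points $\theta^\circ\ne\theta'$ of $\Theta$, and a stationary ergodic sequence with the following properties.*

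1. *The kernel satisfies $1/3\le p(x|\theta)\le5/3$, and $G\mapsto m_G$ is injective.*
2. *The marginal density is $p(\cdot|\theta^\circ)$, and $F_0(\{\theta^\circ\})>0$.*
3. *$I(n)\le\chi^2(n)=O\big((\log\log\log n)^7(\log\log n)^{-1/2}\big)$.*
4. *Along a deterministic sequence $n_j$, $F_{n_j}$ converges weakly to the point mass at $\theta'$, almost surely.*

In Theorem 3.2, PR is therefore inconsistent even in probability. That theorem is proved in Section 4.

Theorem 3.1 needs two lemmas. The first allows a change of measure at a cost quadratic in Hellinger distance.

**Lemma 1.** *Let $Q,\Pi$ be probability measures, $D$ a measurable set and $y$ a function with $|y|\le\beta$, where $\beta\ge1$. Then*

$$\Pi y\le Q(e^y-1-1_D)+11\beta H^2(Q,\Pi)+2\Pi(D).$$

The second says that local averages of the conditional laws stay close to a short path.

**Lemma 2.** *Fix integers $k\ge1$ and $1\le r\le J_0\le J$, and $\delta>0$. Let $Q_i$ be the conditional law of $X_i$ given $(X_{i'})_{i'\le i-k}$. On an extension of the probability space there are integers $a_j\in[2^j,2^j+2^{j-r})$, independent of the data, such that each $(a_j,a_{j+1}]$, $J_0\le j\le J$, splits into blocks of length $2^{j-r}$, and the following holds.*

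*List the blocks in order as $B_1,\dots,B_{T^*}$, and let $\bar Q_t$ be the average of $Q_i$ over $B_t$. There are random probability measures $\Pi'_t,\Pi_t$, with $\Pi_{T^*+1}=P$, such that:*

- *(a) $\Sigma=2^{-r}\sum_tH^2(\bar Q_t,\Pi_t')$ satisfies $\mathrm E\Sigma\preceq r^2I(k)$;*
- *(b) $H(\Pi_t',\Pi_t)\le\delta$, and $V=\sum_t\|\Pi_t-\Pi_{t+1}\|$ satisfies $\mathrm EV\le2I(k)/\delta$;*
- *(c) $\mathrm E\max_{t\le T^*+1}\Pi_t(D)\le2P(D)^{1/2}$ for every measurable $D$.*

**Proof of Theorem 3.1.** Decreasing $\gamma$ if necessary, write $\gamma=1/2+4\epsilon$ with $0<\epsilon\le1/8$. Distributions with a bounded density relative to $F_0$ are weakly dense. It therefore suffices to fix one of them, $G^*$, and prove that $\liminf\ell(F_n)\ge\ell(G^*)$ almost surely.

Let $L$ run through the large powers of two. The ranges

$$2^{2L}\le\log_2n\le2^{4L}\tag{3.2}$$

cover all large $n$. Put $\beta=L^\epsilon$ and apply Lemma 2 with

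$$k=2^{2^L},\quad J_0=2^{L+2},\quad J=2^{4L},\quad r=\lceil5\beta\rceil,\quad\delta=L^{-1/2-\epsilon}.$$

Then $I(k)\preceq L^{-\gamma}$ and $R:=2^r\ge e^{3\beta}$. There are $O(JR)$ blocks. Each lies beyond $k^4$, has length at least $k^4/R$, and has weight $\omega_t=\sum_{i\in B_t}w_i\asymp1/R$.

Let $G_t=F_{\min B_t-k}$ and $\mathcal C=\{A\le e^\beta\}$. Put $y_G=1_{\mathcal C}\log(m_G/m_0)$ and $y_t=y_{G_t}$. For $n$ in (3.2), let $B_T$ be the block containing $n$, and define

$$W_s=\sum_{t=s}^T\omega_t,\qquad\bar y_s=W_s^{-1}\sum_{t=s}^T\omega_ty_t.$$

*A comparison inequality.* The left side of (2.1) is nonnegative. Multiplying the likelihood ratio by $1_{\mathcal C}(X_i)$ decreases the logarithm, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence, for $a<a'$,

$$\sum_{i=a+1}^{a'}w_i\Big(1_{\mathcal C}\frac{m_G}{m_{i-1}}(X_i)-1\Big)\le K(G,F_a)+e^{2\beta}/a.\tag{3.3}$$

Take $a=\min B_s-k$, $a'=\max B_T$ and $G\in\{G_s,G^*\}$. Discarding the terms before $B_s$ costs $O(k^{-3})$. Both this and $e^{2\beta}/a$ are $O(e^{-\beta}W_s)$.

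For $i\in B_t$ we have $\|F_{i-1}-G_t\|\preceq1/R$, and the weights in a block agree up to a factor $1+O(1/R)$. We may thus replace $m_{i-1}$ by $m_{G_t}$ and $w_i$ by $\omega_t/|B_t|$. The cost is $O(e^{2\beta}W_s/R)=O(e^{-\beta}W_s)$.

Let $f=1_{\mathcal C}m_G/m_{G_t}$, with $t\ge s$. Given the blocks, the variables $f(X_i)-Q_if$, $i\in B_t$, are centered, bounded by $e^\beta$, and uncorrelated at distance $k$ or more. Their average has variance at most $2Re^{2\beta}k^{-3}$. By Chebyshev's inequality, all $O(J^2R^2)$ such averages are at most $e^{-\beta}$ in absolute value, except on an event of probability $O(1/k)$. Almost surely, only finitely many $L$ are exceptional.

Since $f-1=e^{y_G-y_t}-1-1_{\mathcal C^c}$ and $|y_G-y_t|\le\beta$, Lemma 1 now gives

$$W_s\,\Pi(y_G-\bar y_s)\preceq K(G,G_s)+W_s\{e^{-\beta}+\Pi(\mathcal C^c)\}+\beta\sum_{t=s}^T\omega_tH^2(\bar Q_t,\Pi).\tag{3.4}$$

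This holds simultaneously for all $s\le T$, both choices of $G$, and all probability measures $\Pi$.

We shall bound every error by

$$Z_L=Le^{-\beta}+L\max_{t\le T^*+1}\Pi_t(\mathcal C^c)+\beta^2\Sigma+\beta L\delta^2+\beta V,$$

which does not depend on $n$.

*The full average.* Use (3.4) with $G=G^*$, $s=1$ and $\Pi=P$. Since $F_a\ge F_0/(a+1)$, we have $K(G^*,G_1)\preceq2^L$, whereas $W_1\succeq2^{2L}$. Also $H^2(\bar Q_t,P)\le3\{H^2(\bar Q_t,\Pi_t')+\delta^2+V\}$. Therefore

$$P(y_{G^*}-\bar y_1)\preceq Z_L.\tag{3.5}$$

*The suffix averages.* Let $S$ be the last index with $W_S\ge1/\beta$, so that $W_S\le2/\beta$. With $\lambda_s=1/W_{s+1}-1/W_s$,

$$\bar y_s-\bar y_{s+1}=\lambda_sW_s(y_s-\bar y_s).$$

Because $\lambda_sW_s=\omega_s/W_{s+1}\asymp1/(T-s)$ and the $\lambda_s$ telescope,

$$\sum_{s<S}\lambda_sW_s\preceq L,\qquad\sum_{s<S}\lambda_s\le\beta,\qquad W_{u+1}\sum_{s\le u}\lambda_s\le1\quad(u<T).\tag{3.6}$$

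Apply (3.4) with $G=G_s$ and $\Pi=\Pi_s$, using

$$H^2(\bar Q_t,\Pi_s)\le3\Big\{\delta^2+H^2(\bar Q_t,\Pi_t')+\sum_{u=s}^{t-1}\|\Pi_u-\Pi_{u+1}\|\Big\}.$$

Multiply by $\lambda_s$ and sum over $s<S$. By the three bounds in (3.6), the three terms in braces contribute $O(\beta L\delta^2)$, $O(\beta^2\Sigma)$ and $O(\beta V)$ respectively. Thus

$$\sum_{s<S}\Pi_s(\bar y_s-\bar y_{s+1})\preceq Z_L.$$

Since $|\bar y_s|\le\beta$ and $\|\Pi_s-P\|\le V$, summation by parts shows that the left side is at least $P(\bar y_1-\bar y_S)-3\beta V$. Together with (3.5), this gives

$$P(y_{G^*}-\bar y_S)\preceq Z_L.$$

*The last iterate.* For $S\le t\le T$, the weights between $G_t$ and $F_n$ add up to $O(1/\beta)$. By (1.1), $m_n\ge e^{-O(1/\beta)}m_{G_t}$. Moreover $|\ell(G)-Py_G|\le P(1_{\mathcal C^c}\log A)\to0$, uniformly in $G$. Averaging over $t$, we obtain, uniformly over (3.2),

$$\ell(F_n)\ge P\bar y_S-o(1)\ge\ell(G^*)-O(Z_L)-o(1).$$

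By A2, $P(\mathcal C^c)$ decays faster than every power of $L$. Lemma 2 gives

$$\beta^2\mathrm E\Sigma\preceq L^{-1/2},\qquad\beta L\delta^2=L^{-\epsilon},\qquad\beta\,\mathrm EV\preceq L^{-2\epsilon}.$$

So $\mathrm EZ_L\preceq L^{-\epsilon}$, which is summable over powers of two, and $Z_L\to0$ almost surely. This proves $\ell(F_n)\to\ell^*$. Every weak limit point of $F_n$ then maximizes $\ell$, which gives the last assertion. ∎

**Remark 1.** The exponent comes from balancing $L\delta^2$ against $I/\delta$, where $L\asymp\log\log n$. Both can be small exactly when $I\sqrt L$ is small.

### 3.1. Long memory and other examples

In both examples the kernel is any kernel for which A1 and A2 hold.

*Example 1. Gaussian noise with long memory.* Let $X_i=\Psi(\theta_i,Z_i)$ for a measurable $\Psi$, with $\theta_i$ i.i.d. and independent of the noise. Suppose $Z_i=\sum_{l\ge0}c_le_{i-l}$, where the $e_i$ are independent standard normal vectors in $\mathbb R^d$ and $\sum c_l^2=1$. Data processing gives

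$$I(n)\le-\frac d2\log\Big(1-\sum_{l\ge n}c_l^2\Big).$$

Thus (3.1) holds if $\sum_{l\ge n}c_l^2=O((\log\log n)^{-\gamma})$. This extends the AR(1) examples of [9] to all stationary fractional ARIMA errors.

*Example 2. Long regimes.* Let $\theta_i$ be redrawn from $F$ at the epochs of an independent stationary renewal process with holding time $\eta$. Given the parameters, draw the $X_i$ independently from $p(\cdot|\theta_i)$. Conditioning also on the renewal process and on $\theta_0$ gives

$$I(n)\le\Pr(\text{no renewal in }(0,n])\,P\log A\preceq\mathrm E[\eta;\eta>n].$$

Hence $\mathrm E[\eta(\log\log(\eta+3))^\gamma]<\infty$ for some $\gamma>1/2$ suffices. Stationarity itself requires $\mathrm E\eta<\infty$.

## 4. Processes beyond the threshold

Over a long range of $\log n$, a stationary process can behave as if its marginal were some law $Q\ne P$. We use one such range to give tiny, carefully graded masses to a list of parameter values, which then surface one at a time. Each displaces its predecessor because it fits the current $Q$ slightly better.

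From time to time $Q$ takes a small step, always in a direction that is bad for the current value. The losses from these steps add up. The steps are nearly orthogonal, so together they carry little information.

The construction has stages $j=1,2,\dots$, each governed by an integer $N=N_j$. We take $N_1$ large and usually suppress $j$. Implied constants are absolute. Symbols local to Section 3 are reused.

### 4.1. The kernel

Put

$$\lambda=\log N,\quad M=N^2,\quad\kappa=N^{-3},\quad\delta=\frac{\lambda^3}N,\quad\varepsilon=\frac1{N\lambda^2},\quad\eta=\frac{\delta-\varepsilon}N.$$

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\mu_a=\delta\sum_{c>a}e_c$. For $0\le a<N$ and $0\le i\le N$, define

$$z_{aN+i}=\mu_a+\rho_{a,i}\Big(e_a\cos\frac{\pi i}{2N}+e_{a+1}\sin\frac{\pi i}{2N}\Big),\qquad\rho_{a,i}=(a+1)\varepsilon+(N-i)\eta.$$

The pairs $(a,N)$ and $(a+1,0)$ give the same vector. We have $z_0=\delta(1,\dots,1)$ and $|z_k|\le2/\lambda^2$ for $0\le k\le M$.

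For $k\ge1$ let $a(k)=\lceil k/N\rceil-1$. Set $v_0=0$ and $v_k=v_{k-1}+(a(k)+1)/N^3$, so that $v_M=(N+1)/(2N)$.

Let $\Theta_j=\{\pm1\}^{N+1}\times\{0,\dots,M\}$ and $\mathcal X_j=\mathbb R^{N+1}\times\{\pm1\}^{\Theta_j}$, with points $x_j=(u,y)$. Let $\nu_j$ be the product of the standard normal and uniform laws on $\mathcal X_j$. Define $g_z(u)$ to be the $\nu_j$-density proportional to $\exp[\langle z,u\rangle]$, where $[\cdot]$ denotes truncation to $[-1/\lambda,1/\lambda]$. Then $e^{-2/\lambda}\le g_z\le e^{2/\lambda}$.

For a sign vector $\xi$, write $\xi z$ for the coordinatewise product. Let $\bar g$ be the average of $g_{\xi z_0}$ over all $\xi$, and put $P_j=\bar g\,\nu_j$.

Let $P_0$ be Wiener measure on $\mathcal X_0=C[0,1]$. Let $Y_v=1+x_0(v\wedge\varsigma)$, where $\varsigma$ is the first time that $|x_0|=1/2$. The sample space is $\prod_{j\ge0}\mathcal X_j$, with dominating measure $P=\bigotimes_{j\ge0}P_j$.

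Place the points $(\xi,k)\in\Theta_j$ in the plane, at abscissa $v_k$ and at distinct heights in $(1/(j+1),1/j)$. Together with $[0,1]\times\{0\}$ they form a compact set $\Theta$. Define

$$p(x|(v,0))=Y_v,\qquad p(x|\theta)=Y_{v_k}\,\frac{g_{\xi z_k}(u)}{\bar g(u)}\,(1+\kappa y_\theta)\quad\text{for }\theta=(\xi,k)\in\Theta_j.\tag{4.1}$$

The factor multiplying $Y_{v_k}$ is $1+O(1/\lambda_j)$ uniformly. The kernel is therefore continuous in $\theta$ and lies in $[1/3,5/3]$.

The kernel is identifiable. For $\theta\in\Theta_j$ we have $P(y_\theta m_G)=\kappa G(\{\theta\})$, so $m_G$ determines these masses. If $G'$ is the part of $G$ on the segment, the remainder of $m_G$ is

$$G'([0,1])+\int_0^{1\wedge\varsigma}G'((s,1])\,dx_0(s).$$

This determines $G'$ by the Itô isometry.

Let $\theta^\circ=(0,0)$, so that $p(\cdot|\theta^\circ)=1$, and let $\theta'=(1/2,0)$. The initial guess puts mass $1/4$ at $\theta^\circ$, mass $1/4$ uniformly on the segment, and mass $2^{-j-1}$ uniformly on $\Theta_j$.

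Fix a stage and a sign vector $\xi$, and write $p_k=p(\cdot|(\xi,k))$. For $k\ge1$, form $Q_k$ from $P$ by replacing $P_j$ with the average of $g_{\xi'z_0}\nu_j$ over those $\xi'$ that agree with $\xi$ in all coordinates $c>a(k)$. Put

$$\Delta_k(l)=Q_k(p_l/p_k)-1.$$

This is the growth rate of a small mass at $(\xi,l)$ when the estimate sits at $(\xi,k)$ and the data follow $Q_k$.

**Lemma 3.** *For $1\le k\le M$, $\Delta_k(k-1)\le-\kappa$, and $\Delta_k(l)\ge\kappa$ for all $l>k$.*

### 4.2. The process

Define $b_l=\sum_{0<k<l}\kappa^{2k}\Delta_k(l)\in[0,1]$ and

$$\psi_\xi(y)=-1+\kappa^{-1}\sum_{l=0}^M(1-b_l)\,y_{(\xi,l)}.$$

Then $|\psi_\xi|\le2N^5$, and

$$P\{\psi_\xi\,p(\cdot|\theta)\}=\begin{cases}-b_l,&\theta=(\xi,l),\\-1,&\text{for all other }\theta\in\Theta.\end{cases}\tag{4.2}$$

Since $b_0=0$, the function $r_\xi=(1+\kappa y_{(\xi,0)})(1+N^{-8}\psi_\xi)$ is a density for $y$. It satisfies $|r_\xi-1|\le4\kappa$.

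The time scales are

$$\Lambda=\kappa^{-24M},\qquad d_k=\kappa^{2k}\Lambda,\qquad T_{-1}=0,\quad T_0=N^8\Lambda,\quad T_k=T_{k-1}+d_k\quad(1\le k\le M).$$

Write $\tau_j$ for the value of $T_M$ at stage $j$, and choose $N_{j+1}$ with $\log N_{j+1}\ge2\tau_j$.

Stage $j$ has stationary two-state hidden chains $\xi_0,\dots,\xi_N,\sigma$. At each step a chain either stays where it is or is redrawn from its stationary law.

- The chain $\xi_c$ is uniform on $\{\pm1\}$ and is redrawn with probability $e^{-T_{cN}}$.
- The chain $\sigma$ equals $1$ with probability $1-1/N$ and $1-N$ otherwise. It is redrawn with probability $e^{-T_0}$.

All chains of all stages are independent. Given the chains, all coordinates of all observations are independent. Coordinate $0$ has law $P_0$. In hidden state $(\xi,\sigma)$, coordinate $j$ has $\nu_j$-density

$$g_{\xi z_0}(u)\{1+\sigma(r_\xi(y)-1)\}.\tag{4.3}$$

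Since $\mathrm E\sigma=0$, the marginal law of $X_n$ is $P$. The sequence is a factor of a product of mixing chains and i.i.d. noise, so it is stationary and ergodic. Parts 1 and 2 of Theorem 3.2 are now proved.

*Proof of part 3.* The $\chi^2$ divergence of (4.3) from $P_j$ is $O(|z_0|^2+N^{-4})=O(\lambda^6/N)$. Condition on all hidden states and observations up to time $0$, which can only increase $\chi^2(n)$. The coordinates of $X_n$ remain independent, and coordinate $j$ has law $P_j$ once all its chains have been redrawn. By convexity,

$$\log(1+\chi^2(n))\preceq\sum_j\frac{\lambda_j^6}{N_j}\min\{1,N_j\exp(-ne^{-\tau_j})\}.$$

Let $j$ be the first stage with $2\tau_j>\log n$. Earlier stages contribute $O((\log n)^7e^{-\sqrt n})$, and the others contribute $O(\lambda_j^6/N_j)$. With $x=\log\log n$ we have $x\le\log(2\tau_j)\preceq N_j^2\log N_j$. Hence $N_j\succeq(x/\log x)^{1/2}$, and $\chi^2(n)\preceq(\log x)^{13/2}x^{-1/2}$. ∎

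### 4.3. Failure of the recursion

Fix a stage, and let $\xi$ be its hidden sign vector at time $0$. Split $\Theta$ into *components*: the points $(\xi,l)$, labelled $l=0,\dots,M$, and the remainder, labelled $*$. Put $G_t=F_{\lfloor e^t\rfloor}$. Let $p_*$, which depends on $t$, be the mixture density of $G_t$ conditioned on $*$.

Call $(T_{k-1},T_k]$ *period* $k$. Let $Q_0=(1+N^{-8}\psi_\xi)p_0P$, which corresponds to (4.3) with $\sigma=1$. For each component $c$ define

$$U_c(0)=0,\qquad U_c'(t)=Q_k(p_c/m_{G_t})-1\quad\text{in period }k.$$

**Lemma 4.** *With probability $1-O(1/N)$, $|\log G_t(c)-U_c(t)|\le\Lambda^{1/3}$ for all components $c$ and all $t\le T_M$.*

*Proof of part 4.* We work on the event of Lemma 4. There $U_c\le\Lambda^{1/3}$, and always $|U_c'|\le4$. Call $c$ *dormant* when $U_c\le-\Lambda^{1/2}$. The dormant components have total mass at most $1/\Lambda$.

*The initial period.* Put $f=p_0/m_{G_t}$. By (4.2), $Q_0(1/f)\le1$. In period $0$, therefore,

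$$U_0'\ge Q_0(f+1/f-2)\succeq P(m_{G_t}-p_0)^2.$$

Integrating and applying the Cauchy–Schwarz inequality,

$$\int_0^{T_0}P|m_{G_t}-p_0|\,dt\preceq(T_0\Lambda^{1/3})^{1/2}=N^4\Lambda^{2/3}.$$

Set $b_*=1$. Again by (4.2), $U_c'=-N^{-8}b_c+O(P|m_{G_t}-p_0|)$. Hence

$$|U_c(T_0)+\Lambda b_c|\le\Lambda^{3/4}\quad\text{for all }c.\tag{4.4}$$

*The later periods.* Let $R_k=\kappa^{-3k}\Lambda^{3/4}$. The choice of $\Lambda$ gives $R_k\le\kappa^2d_k$ for $1\le k\le M$. We prove two statements by induction on $k=0,\dots,M$.

- (i) $\big|U_l(T_k)+\sum_{k<i<l}d_i\Delta_i(l)\big|\le R_k$ for all $l>k$.
- (ii) The components $*,0,\dots,k-1$ are dormant throughout $[T_k,T_M]$.

For $k=0$, both follow from (4.4) and $T_M-T_0\le2\kappa^2\Lambda$.

Assume them for $k-1$, and write $R=R_{k-1}$. Then $U_k(T_{k-1})\ge-R$, while $U_l(T_{k-1})\le R-\kappa d_k<-\Lambda^{1/2}$ for $l>k$. Let $t'$ be the first time in period $k$ at which $U_l=-\Lambda^{1/2}$ for some $l>k$. Put $t'=T_k$ if there is no such time.

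On $[T_{k-1},t']$ all components other than $k-1$ and $k$ are dormant. Thus

$$m_{G_t}=\tilde m+O(1/\Lambda),\qquad\tilde m=(1-\alpha)p_k+\alpha p_{k-1},\quad\alpha=G_t(k-1).$$

The ratio $(p_k-p_{k-1})/\tilde m$ is pointwise nondecreasing in $\alpha$. At $\alpha=0$ its $Q_k$-integral is $-\Delta_k(k-1)\ge\kappa$. Therefore

$$U_k'=\alpha\,Q_k\frac{p_k-p_{k-1}}{\tilde m}+O(1/\Lambda)\ge\kappa\alpha-O(1/\Lambda).$$

Since $U_k$ starts at or above $-R$ and cannot exceed $\Lambda^{1/3}$, we get $\int_{T_{k-1}}^{t'}\alpha\,dt\le2R/\kappa$. It follows that, for $0\le l\le M$ and $T_{k-1}\le t\le t'$,

$$U_l(t)=U_l(T_{k-1})+(t-T_{k-1})\Delta_k(l)+O(R/\kappa).\tag{4.5}$$

If $t'<T_k$, apply (4.5) to the index $l$ that defines $t'$. The induction hypothesis and Lemma 3 give

$$-\Lambda^{1/2}\le-\kappa(T_k-t')+O(R/\kappa),$$

so $T_k-t'\preceq R/\kappa^2$. Because $|U_l'|\le4$, (4.5) holds in every case at $t=T_k$, with error $O(R/\kappa^2)$. As $R_k=R/\kappa^3$, this proves (i).

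Taking $l=k-1$, we also get, for $T_k\le t\le T_M$,

$$U_{k-1}(t)\le\Lambda^{1/3}-\kappa d_k+R_k+4\sum_{i>k}d_i\le-\kappa d_k/2\le-\Lambda^{1/2}.$$

This proves (ii).

*Conclusion.* Let $n_j=\lfloor e^{\tau_j}\rfloor$. By (ii) with $k=M$, $F_{n_j}$ gives mass at least $1-1/\Lambda$ to $(\xi,M)$. Since $\sum1/N_j<\infty$, this holds for all large $j$, almost surely. These points converge to $\theta'=(1/2,0)$, which completes the proof of Theorem 3.2. ∎

**Remark 2.** If identifiability is dropped, PR can fail even when started at a true mixing distribution with full support. Add an isolated point with density $2-m_0$, and replace $F_0$ by its equal mixture with the point mass there. The new initial mixture is exactly the true density. The integral (4.2) is at most $-1$ at the new point, so $U_*(T_0)\le-\Lambda+\Lambda^{3/4}$ and the proof is otherwise unchanged.

## 5. Discussion

Over the class of kernels allowed by A1 and A2, the critical decay for PR is $(\log\log n)^{-1/2+o(1)}$, for both mutual information and its $\chi^2$ version. The positive theorem permits dependence far stronger than that of the usual long-memory models.

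The negative theorem separates PR from maximum likelihood. Under A1 and A2, the ergodic theorem holds uniformly for the compact continuous family $\log(m_G/m_0)$. The nonparametric maximum likelihood estimate is therefore consistent for the process of Section 4.

The threshold is a worst case over kernels. Our kernel is built for the purpose, and we do not claim that the same failure occurs for a familiar parametric family. The two theorems also leave undecided the boundary case $I(n)=O((\log\log n)^{-1/2})$, and they concern only the weights $1/(n+1)$.

## A. Appendix

### A.1. Proof of Lemma 1

Let $q,q'$ be densities of $Q,\Pi$ with respect to a common measure, and put $h=(\sqrt q-\sqrt{q'})^2$. Where $q'\le4q$ and $q>0$, maximizing over $y$ gives

$$q'y-q(e^y-1)\le q'\log(q'/q)-q'+q\le(q'-q)^2/q\le9h.$$

Where $q'>4q$, the left side is at most $(q'-q)y\le\beta q'\le4\beta h$. Finally $q1_D\le2q'1_D+2h$. Add these bounds and integrate. ∎

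### A.2. Proof of Lemma 2

We may assume $I(k)<\infty$. For an integer interval $D$, let $\bar Q(D)$ be the average of $Q_i$ over $D$. For $|D|=2^l$ put $\Phi(l)=\mathrm EK(\bar Q(D),P)$, so that $\Phi(0)=I(k)$.

We use the chain rule in the following form. If a random probability measure $Q$ has conditional mean $Q'$, then

$$\mathrm EK(Q,P)=\mathrm EK(Q,Q')+\mathrm EK(Q',P).\tag{A.1}$$

Apply it to a randomly chosen half of an interval $D$ of length $2^{l+1}$. For either half $D'$,

$$\mathrm EH^2(\bar Q(D'),\bar Q(D))\le h_l^2:=2\{\Phi(l)-\Phi(l+1)\},\qquad\sum_lh_l^2\le2I(k).\tag{A.2}$$

*A random grid.* Let $D_0=\{0\}$. Obtain $D_{l+1}$ from $D_l$ by attaching an interval of the same length, on the left or right according to an independent fair coin $\epsilon_l$. The translates of $D_l$ by multiples of $2^l$ form the grid of level $l$, and these grids are nested. Let $a_j$ be the first right endpoint at or after $2^j$ in the grid of level $j-r$. Then $(a_j,a_{j+1}]$ consists of at most $2^r+2$ intervals of that grid. For each of these blocks set $\Pi_t'=\Gamma_j:=\bar Q(D_j)$.

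*Proof of (a).* Let $j^+$ be the first level $l$ with $a_{j+1}\in D_l$. Since $\max D_l$ is uniform on $\{0,\dots,2^l-1\}$, we have $\Pr(j^+>j+i)\le2^{2-i}$.

Condition on the coins. Pass from a block in $(a_j,a_{j+1}]$ up to $D_{j^+}$ and then down to $D_j$, using (A.2) at each step. The triangle and Cauchy–Schwarz inequalities give

$$\mathrm E[H^2(\bar Q_t,\Gamma_j)\mid\text{coins}]\le4(r+j^+-j)\sum_{l=j-r}^{j^+-1}h_l^2.$$

After summing over blocks, the coefficient of $h_l^2$ in the bound for $\mathrm E\Sigma$ is at most a constant times

$$\sum_{j\le l+r}\mathrm E[(r+j^+-j);\,j^+>l]\preceq r^2+\sum_{i\ge1}(r+i)2^{-i}\preceq r^2.$$

*Proof of (b) and (c).* Let $\mathcal G_l$ be generated by the shifted sequence $(X_{i+\min D_l})_{i\in\mathbb Z}$ and the coins $\epsilon_l,\epsilon_{l+1},\dots$. These $\sigma$-fields decrease, and $\Gamma_l$ is $\mathcal G_l$-measurable. By stationarity each shifted sequence is independent of all the coins. Hence $\epsilon_l$ is independent of $\mathcal G_{l+1}$, and $\mathrm E[\Gamma_l|\mathcal G_{l+1}]=\Gamma_{l+1}$. So

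$$P,\ \Gamma_J,\ \Gamma_{J-1},\ \dots,\ \Gamma_{J_0}$$

is a martingale.

Follow this martingale while keeping a stored value, initially $P$. Replace the stored value by the current one whenever their Hellinger distance exceeds $\delta$. For blocks in $(a_j,a_{j+1}]$, let $\Pi_t$ be the value stored after $\Gamma_j$ has been examined. Then $H(\Pi_t',\Pi_t)\le\delta$.

Each replacement has length at most $2H\le2H^2/\delta\le2K/\delta$, where $K$ is the divergence of the new value from the old. Apply (A.1) at the successive replacement times, truncated at the last index. The expected divergences telescope to $\Phi(J_0)\le I(k)$, which proves (b). Doob's $L^2$ inequality gives (c), because $\mathrm E\,\Gamma_{J_0}(D)^2\le P(D)$. ∎

### A.3. Proof of Lemma 3

By symmetry take $\xi=(1,\dots,1)$. For $l\ne k$, the integral $Q_k(p_l/p_k)$ is a product of three factors.

The factor from $y$ is $(1-\kappa^2)^{-1}$.

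The factor from $x_0$ is $1$ for $l>k$, because $Y$ is a martingale. For $l=k-1$ it is

$$1+\mathrm E\frac{(Y_{v_k}-Y_{v_{k-1}})^2}{Y_{v_k}Y_{v_{k-1}}}\le1+4(v_k-v_{k-1}).$$

For the factor from $u$, write $a=a(k)$, $w=z_k-\mu_a$ and $d=z_l-z_k$. Without truncation, direct Gaussian integration gives

$$e^{-\langle w,d\rangle}\prod_{c\le a}\cosh(\delta\langle d,e_c\rangle).\tag{A.3}$$

Each truncation acts on an event of probability at most $2e^{-\lambda^2/8}$. The untruncated integrands, including those of the normalizing constants, have bounded second moments. By Cauchy–Schwarz, truncation changes (A.3) by $O(e^{-\lambda^2/16})=o(\kappa)$.

Let $\rho=|w|$. Then $\rho\ge(a+1)\varepsilon$ and $\eta=o(\varepsilon)$, and

$$\rho\eta\ge\varepsilon\eta\ge\lambda\kappa/2.$$

*The case $l>k$.* We claim that $\langle w,z_l-\mu_a\rangle\le\rho(\rho-\eta)$. If $l\le(a+1)N$, this follows from $|z_l-\mu_a|\le\rho-\eta$. Otherwise the $e_a$-coordinate of $z_l-\mu_a$ is zero, and its $e_{a+1}$-coordinate is at most

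$$\rho_{a+1,1}-\delta=(a+1)\varepsilon-\eta\le\rho-\eta.$$

Since $w$ is a nonnegative combination of $e_a$ and $e_{a+1}$, the claim follows. Thus (A.3) is at least $e^{\rho\eta}$, and $\Delta_k(l)\ge\kappa$.

*The case $l=k-1$.* Here $|w+d|=\rho+\eta$ and $|d|\le\eta+2\rho/N$. Hence $-\langle w,d\rangle\le-\rho\eta+|d|^2/2$, and the logarithm of (A.3) is at most $-\rho\eta+|d|^2$.

Since $\eta\sim\lambda^3/N^2$, both $|d|^2$ and $v_k-v_{k-1}\le\rho\lambda^2/N^2$ are $o(\rho\eta)$, uniformly in $k$. The product of the three factors is therefore at most $e^{-\lambda\kappa/4}+o(\kappa)\le1-\kappa$. ∎

### A.4. Proof of Lemma 4

Fix a component $c$, and let $f_n=p_c/m_n\le5$, with $p_*$ computed from $F_n$. By (1.1), $\|f_n-f_{n-1}\|_\infty\preceq1/n$ and

$$\log F_n(c)=\log F_0(c)+\sum_{i\le n}w_i\{f_{i-1}(X_i)-1\}+O(1).$$

Here $|\log F_0(c)|\preceq N$. Replacing $f_{i-1}(X_i)$ by $Q_kf_{i-1}$, where $k$ is the period containing $\log i$, turns the sum into $U_c(\log n)+O(M)$. It remains to bound the effect of this replacement.

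Let $\zeta=\Lambda^{1/4}$. The *core* of period $k$ consists of the $i$ with $T_{k-1}+2\zeta\le\log i\le T_k-\zeta$. Indices outside the cores have total weight $O(M\zeta)$.

Let $\mathcal E$ be the event that $\sigma=1$ at time $0$ and that no chain of stage $j$, with redraw probability $e^{-T}$ say, is redrawn during $(0,e^{T-\zeta}]$. Then

$$\Pr(\mathcal E^c)\le1/N+(N+2)e^{-\zeta}.$$

For $i$ in the core of period $k$, put $q=\lceil e^{T_{k-1}+\zeta}\rceil$. Let $Q_i'$ be the conditional law of $X_i$ given all hidden states and observations up to time $i-q$. On $\mathcal E$, the chains fall into three groups.

- Chains of stage $j$ with redraw probability at most $e^{-T_k}$ are in their initial state at time $i-q$. Each is redrawn in the next $q$ steps with conditional probability at most $e^{-\zeta}$.
- Each other chain of stage $j$, and each chain of an earlier stage, is redrawn in those steps except with probability at most $\exp(-e^{\zeta/2})$. This uses $\zeta\ge2\tau_{j-1}$.
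- For a later stage $j'$, every law (4.3) is within $O(1/\lambda_{j'})$ of $P_{j'}$ in total variation. Moreover $\sum_{j'>j}1/\lambda_{j'}\le1/T_M$.

For $k=0$ the first group is all of stage $j$. For $k\ge1$ it consists of the $\xi_{c'}$ with $c'>a(k)$. There are $O(N)$ chains in the first two groups, so

$$\|Q_i'-Q_k\|\preceq Ne^{-\zeta}+1/T_M\preceq1/T_M.$$

Also $\|f_{i-1}-f_{i-q}\|_\infty\preceq q/i\preceq1/T_M$. Consequently, on $\mathcal E$,

$$f_{i-1}(X_i)-Q_kf_{i-1}=\{f_{i-q}(X_i)-Q_i'f_{i-q}\}+O(1/T_M).$$

The last terms have weighted sum $O(1)$. The terms in braces are bounded martingale differences along each residue class modulo $q$. By Doob's inequality in each class and Cauchy–Schwarz over the classes, the largest absolute weighted partial sum over the core has expectation at most a constant times

$$\Big(q\sum_{i\in\text{core}}w_i^2\Big)^{1/2}\preceq e^{-\zeta/2}.$$

By Markov's inequality, these maxima, added over all periods and components, are at most $1$ except with probability $O(M^2e^{-\zeta/2})=O(1/N)$. The total error is then $O(N+M\zeta)$, which is less than $\Lambda^{1/3}$. ∎
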